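# When Does the Order of Moves Matter in Network Threshold Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network threshold game with linear-quadratic preferences and known thresholds, sequential play selects the core (the maximal equilibrium) in every order of moves. This paper determines how much private information that conclusion can withstand. Each of $n$ agents sees all earlier actions and, independently with probability at most $\varepsilon$, has an unexpected threshold. No neighbour carries more than a share $1/D$ of anyone's links. We ask that play match the core up to a margin $\gamma$ in the thresholds. If $D$ is at least a constant multiple of $(\gamma^{-1}\log n)^6$, this holds with high probability, in every network, order and equilibrium, whenever $\varepsilon$ is at most a small constant times $\gamma^2\log D/\log n$. For $\gamma<1/4$ and $D\le\sqrt n$, this rate is exact up to a constant factor: above it, there is an order on the standard circle network in which nobody adopts. Noise that does not vanish with $n$ is tolerated by almost all orders. Under a spectral condition on undirected networks, it is compatible with near-universal adoption in all orders, even at bounded degree.

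*JEL Codes:* C72, D82, D85. *Keywords:* networks, threshold games, sequential moves, private information, coordination failure

---

A technology that is useful only when enough neighbours adopt it can fail because everyone expects it to. A classic remedy is to let people decide one at a time. Langtry, Taylor and Zhang (2024) show how well this works on a network. With linear-quadratic preferences and commonly known thresholds, backward induction leads exactly the agents in the $1$-core of a transformed network to adopt. This is the maximal equilibrium of the simultaneous game, and the order of moves has no effect on it.

That argument has each agent predict every later choice without error. In a large population, some agents will have preferences that others did not expect. This paper asks how common they can be before the order starts to matter.

We let each agent's threshold differ from its usual value with probability at most $\varepsilon$, independently and privately. Earlier actions are public. Three parameters describe the problem: the population size $n$, the degree $D$, and the margin $\gamma$ by which the core is protected. The main result is that the critical level of noise, in the worst case over networks and orders, is
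$$\varepsilon^*\asymp\gamma^2\,\frac{\log D}{\log n}.$$
This holds for $\gamma<1/4$ and degrees between a constant multiple of $(\gamma^{-1}\log n)^6$ and $\sqrt n$.

Below the critical level, the core continues to describe who adopts and who does not. This is true for every weighted and directed network, every profile of thresholds, every order and every equilibrium. Above it, coordination can fail completely. On a circle where agents are linked to their nearest neighbours and share a usual threshold, there is an order in which no agent ever adopts.

Direct contagion from the unusual agents does not explain this failure. If their identities were announced before play, logarithmic degree would be enough to absorb a fixed level of noise. When their identities are private, absorbing a fixed level of noise in every network and order requires degree *polynomial* in $n$. The reason is that an order can keep several small risks unresolved at once. Each is tolerable alone, but together they make some agents refuse, and backward induction spreads the refusal.

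We then give two ways to remove the dependence on $n$. First, almost every order tolerates noise of order $\gamma^2$, provided $D$ is at least a constant multiple of $(\gamma^{-1}\log n)^2$. Second, take an undirected network of any degree, with no dominant agent and with second eigenvalue $\lambda$. If fractional thresholds are bounded below $1-\lambda/2$ by a fixed margin, small noise leaves adoption nearly universal in every order. This covers sparse random regular networks.

### Related Literature

The backward induction argument for efficient adoption goes back to Farrell and Saloner (1985), who also show that private preferences can cause inertia between two firms. Gale (1995) studies coordination with endogenous timing. Pan (2024) uses tree-depth to characterise what a limited number of stages can guarantee under complete information. Gagnon and Goyal (2017) link the $k$-core to the maximal equilibrium, and Langtry, Taylor and Zhang (2024) give the order independence result that is our starting point.

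The closest work with private information is on crowdfunding. Alaei, Malekian and Mostagir (2016) show that fear of failure can sink a campaign even though enough consumers want the product. They analyse this with an 'anticipatory random walk', and the recursion in our Lemma 2 is a weighted relative of it. See also Ellman and Fabi (2022) and Deb, Öry and Williams (2024). Those models have one common target. A network has $n$ overlapping targets, and their interaction produces the factor $\log D/\log n$. We know of no earlier sharp bound that is uniform over networks and orders.

Our safe sets are dynamic counterparts of the evident belief events of Monderer and Samet (1989). Kajii and Morris (1997) bound the unravelling of such events in static games, and Awaya and Krishna (2024) study it on trees. Frankel and Pauzner (2000) obtain unravelling over time from aggregate shocks. Static network games with uncertain or random thresholds are studied by Leister, Zenou and Zhou (2022) and Pęski (2025).

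The proofs borrow three ideas: expected shortfall (Rockafellar and Uryasev, 2002), multiplicative weights (Arora, Hazan and Kale, 2012), and maximising an expected potential (Ui, 2001).

## 1 Model

**Agents and links.** The agents are $N=\{1,\dots,n\}$, with $n\ge2$. The network is a non-negative matrix $G$ with zero diagonal and degrees $d_i=\sum_jG_{ij}>0$. Write $W_{ij}=G_{ij}/d_i$. The network has *effective degree at least $D$* if $W_{ij}\le1/D$ for all $i,j$. This forces $D\le n$. In an unweighted network, it says that everyone has at least $D$ neighbours. Logarithms are natural unless marked otherwise.

**Preferences.** Agent $i$ either adopts ($x_i=1$) or refuses ($x_i=0$), and receives
$$u_i=x_i\Big(\sum_jW_{ij}x_j-\theta_i\Big).$$
Up to a positive factor, this is the linear-quadratic payoff of Ballester, Calvó-Armengol and Zenou (2006) with binary actions. We call $\sum_jW_{ij}x_j$ her *exposure*.

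**Information.** Agent $i$ has a usual threshold $k_i\in\mathbb R$, or $q_i=k_i/d_i$ in fractional terms. The realised thresholds $\theta_i$ are independent and private. Agent $i$ is *ordinary* if $\theta_i=q_i$, and *exceptional* otherwise. Let $\xi_i$ be the indicator that she is exceptional. The *noise is at most $\varepsilon$*, where $\varepsilon>0$, if $\Pr(\xi_i=1)\le\varepsilon$ for all $i$. Exceptional thresholds are unrestricted. A *never-taker* is an agent with $\theta_i=2$.

**Timing and equilibrium.** Agents move once each, in a fixed order, and see all earlier actions. The order, network and distributions are common knowledge. At every history, on or off the path, each type of agent $i$ computes the expected exposure that would follow her adoption. In an *equilibrium*, she adopts if this exceeds $\theta_i$ and refuses if it falls short. Ties may be broken in any way.

This is perfect Bayesian equilibrium, since beliefs about earlier movers' types do not affect payoffs. An equilibrium exists by backward induction. Unless stated otherwise, we label agents so that $i$ moves at date $i$.

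### 1.1 Discussion: cores with a margin & a benchmark

For $\gamma\in\mathbb R$, let $C_\gamma$ be the largest set $M\subseteq N$ such that
$$\sum_{j\in M}W_{ij}\ge q_i+\gamma\qquad\text{for all }i\in M.$$
In the terminology of Langtry, Taylor and Zhang, these are the agents in the $1$-core of the transformed network $H(G,\mathbf k+\gamma\mathbf d)$. Their result is that, with no noise and ties broken towards adoption, the set of adopters is $C_0$ in every order.

Exceptional agents shift exposures, so some margin is needed. From now on $\gamma\in(0,1]$.

**Definition 1.** The game *selects the core with margin $\gamma$* if, in every equilibrium, the following event has probability at least $1-1/n$: every ordinary agent in $C_\gamma$ adopts, and every ordinary agent outside $C_{-\gamma}$ refuses.

If $C_\gamma=C_{-\gamma}$, this determines the action of every ordinary agent. For example, with a common threshold $q=1-\gamma$, it says that they all adopt.

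**Remark 1.** *Suppose the effective degree is at least $12\gamma^{-1}\log n$ and the noise is at most $\gamma/2$. With probability at least $1-1/n$, the core computed from the realised thresholds contains every ordinary agent in $C_\gamma$ and no ordinary agent outside $C_{-\gamma}$.*

So if thresholds were made public before play, logarithmic degree would suffice to tolerate noise of order $\gamma$, whatever the order of moves.

## 2 Safe Sets

With private thresholds, it is not enough that bad outcomes are unlikely at the start. If a bad outcome is likely after some history, ordinary agents may refuse there. That history then becomes something for earlier agents to fear. To stop this process, we need a set of histories that is unlikely to be left from *any* of its points.

Let $\mathcal S$ be a set of binary strings with lengths between $0$ and $n$. A $1$ should be read as an unexpected action. For a string $z$ of length $t$, define the *exit probability*
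$$e_{\mathcal S}(z)=\Pr\big((z,\xi_{t+1},\dots,\xi_s)\notin\mathcal S\text{ for some }s\in\{t,\dots,n\}\big).$$
Write $\varnothing$ for the empty string.

**Definition 2.** The set $\mathcal S$ is *$\gamma$-safe* if:

1. every $z\in\mathcal S$ of length $n$ satisfies $\sum_jW_{ij}z_j\le\gamma/2$ for all $i$;
2. every $z\in\mathcal S$ satisfies $e_{\mathcal S}(z)\le\gamma/4$.

**Lemma 1.** *Suppose the noise is at most $1/2$. If there is a $\gamma$-safe set with $e_{\mathcal S}(\varnothing)\le1/n$, then the game selects the core with margin $\gamma$.*

This turns the strategic question into one about independent coin flips. The next lemma answers it when there is only one weighted sum to control.

**Lemma 2.** *Let $\beta>0$ and $b_1,\dots,b_m\in[0,\beta]$. Let $\xi_1,\dots,\xi_m$ be independent indicators with means at most $\varepsilon$, and put $X_t=\sum_{u\le t}b_u\xi_u$. For any $p\ge2\varepsilon$ and $\omega\ge0$, there are deterministic limits*
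$$\ell_0,\dots,\ell_m\in\Big[0,\ p\sum_ub_u+\omega\beta\Big]$$
*such that:*

*(i) for all $t$ and all $x\le\ell_t$, $\ \Pr(x+X_s-X_t>\ell_s\text{ for some }s>t)\le\varepsilon/p$;*

*(ii) $\Pr(X_s>\ell_s\text{ for some }s)\le e^{-\omega}$.*

Part (i) holds even from a point exactly on the limit, however unequal the weights are and however they are ordered. It also explains the factor $\gamma^2$. The first condition in Definition 2 requires $p$ to be of order $\gamma$, and the second requires $\varepsilon/p$ to be of order $\gamma$.

Applying Lemma 2 separately to each agent would add up $n$ exit probabilities. That would tolerate noise of order only $\gamma^2/n$. The main work is to replace $n$ by $\log n/\log D$.

## 3 The Critical Level of Noise

Throughout, $A$ is a sufficiently large absolute constant and $c=1/5000$.

### 3.1 Every network and every order

**Proposition 1.** *Suppose the effective degree is at least $D\ge A(\gamma^{-1}\log n)^6$, and the noise is at most*
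$$\varepsilon\le c\,\gamma^2\,\frac{\log D}{\log n}.$$
*Then, for any usual thresholds and any order of moves, the game selects the core with margin $\gamma$.*

The proof combines the $n$ exposures into one weighted sum, placing more weight on agents whose neighbourhoods have had more surprises. These weights depend on the history, so Lemma 2 does not apply directly. But an agent's weight needs updating only after many of her neighbours have moved, so most of the weighted sum can be forecast.

We sort dates into classes by their weight, with weights in a class differing by a factor of at most $\sqrt D$. Within a class, the forecast can be renewed often at little cost. There are $O(\log n/\log D)$ classes, and each contributes one exit probability from Lemma 2(i).

The proof never uses the rationality of exceptional agents, so it also covers independent trembles. It leaves slack of $\gamma/4$, so it remains valid if 'ordinary' means $|\theta_i-q_i|<\gamma/4$.

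### 3.2 A collapse on the circle

In the *circle of degree $D$*, agents sit around a ring, and each has a link of weight one to the $D/2$ nearest agents on either side. This is the standard model of local interaction (Ellison, 1993).

**Proposition 2.** *Take the circle of degree $D$, where $D$ is a multiple of $4$ and $n\ge D^2$ is even. Let all usual thresholds be $q=1-\gamma$, where $1/D\le\gamma<1/4$, so that $C_\gamma=N$. Suppose each agent is independently a never-taker with probability*
$$\varepsilon\ge192\,\gamma^2\,\frac{\log D}{\log n},$$
*and is otherwise ordinary. Then there is an order of moves such that, in every equilibrium, with probability one nobody adopts.*

To see the idea, suppose one more refusal in some neighbourhood would bring down adoption around the circle. The order postpones that neighbourhood's next decisions and starts on a second neighbourhood. Agents there already face one pending risk. If their own neighbourhood reaches the brink, the order postpones it too and starts on a third. With enough pending risks, agents refuse outright.

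Anticipating this, agents treat the brink one level up as a collapse. The brink therefore recedes by one refusal, and repeating the construction makes it recede all the way to the initial history. Each level of nesting multiplies the number of agents involved by at most $D$, so there is room for about $\log n/\log D$ levels.

Let $\varepsilon^*(n,D,\gamma)$ be the supremum of the $\varepsilon\le1/2$ for which every game with $n$ agents, effective degree at least $D$ and noise at most $\varepsilon$ selects the core with margin $\gamma$ in every order.

**Corollary 1.** *Let $\gamma<1/4$, let $n$ be even, and let $D$ be a multiple of $4$ with $A(\gamma^{-1}\log n)^6\le D\le\sqrt n$. Then*
$$c\,\gamma^2\,\frac{\log D}{\log n}\ \le\ \varepsilon^*(n,D,\gamma)\ \le\ 192\,\gamma^2\,\frac{\log D}{\log n}.$$

In this range, and for fixed $\gamma$, the critical noise stays away from zero if and only if $D$ grows at least as fast as a positive power of $n$. Up to a constant factor, no weighted or directed network is more fragile than the circle.

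## 4 Robustness to a Fixed Level of Noise

Proposition 2 combines a particular order with a poorly connected network. Changing either can remove the dependence on $n$.

**Typical orders.** Bad orders are rare in every network of moderately high degree.

**Proposition 3.** *Fix a network with effective degree at least $A(\gamma^{-1}\log n)^2$, any usual thresholds, and noise at most $c\gamma^2$. For at least a fraction $1-1/n$ of all orders, the game selects the core with margin $\gamma$.*

Together, Propositions 2 and 3 show that the order can decide the whole outcome. Fix $\gamma<1/4$, let agents be never-takers with a fixed probability $\varepsilon\le c\gamma^2$, and take a large circle with $D$ close to $(\log n)^7$. Under almost every order, all ordinary agents adopt with high probability. Under another order, nobody adopts.

**Undirected networks.** Now let $G$ be symmetric, with no lower bound on effective degree. Let $\mu_i=d_i/\sum_jd_j$. The eigenvalues of $W$ are real and the largest is $1$. Let $\lambda$ be the larger of zero and the second largest eigenvalue, counted with multiplicity. In a sparse network, some agents may be surrounded by never-takers, so we bound the share who refuse.

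**Proposition 4.** *Let $G$ be symmetric. Suppose that $\mu_i\le\gamma/4$ and $q_i\le1-\lambda/2-\gamma$ for all $i$, and that the noise is at most $\varepsilon\le\gamma^3/512$. Then, in every order and every equilibrium,*
$$\mathbb E\sum_i\mu_i(1-x_i)\le\frac{68\,\varepsilon}{\gamma^2}.$$

For fixed $d\ge3$, a uniformly random $d$-regular network has $\lambda\le2\sqrt{d-1}/d+o(1)$ with probability tending to one (Friedman, 2008). So on large random regular networks, the result applies to thresholds up to $1-1/\sqrt d-\gamma$, even if the order is chosen after the network is drawn.

Since $\lambda\le1$, it also applies to thresholds up to $1/2-\gamma$ on every undirected network with $\mu_i\le\gamma/4$. This is the risk dominance cut-off, familiar from Morris (2000). It cannot be raised, even when degrees are polynomial in $n$.

**Proposition 5.** *Fix a common usual threshold $q\in(1/2,1)$. Let each agent be independently a never-taker with probability $\varepsilon\in(0,1)$, and otherwise ordinary. There is a constant $A'=A'(q,\varepsilon)$ with the following property. For every positive integer $D$, there is a connected, undirected and unweighted network with minimum degree at least $D$ and at most $A'D^{A'}$ agents, together with an order in which, in every equilibrium, with probability one nobody adopts.*

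## 5 Conclusion

Sequential play can select the core in every order even when many agents have unexpected preferences. In the range covered by Corollary 1, the share that can be tolerated is of order $\gamma^2\log D/\log n$. Beyond it, the order of moves can make the difference between adoption by all ordinary agents and adoption by none. Drawing the order at random raises the tolerated share to order $\gamma^2$.

We have identified the rate but not the leading constant. The results also rely on independent thresholds, public actions, and a payoff from refusing that does not depend on others. Correlated thresholds are a natural next step, because early actions would then reveal information about later movers.

## A Proofs

Inequalities between strings of equal length are coordinatewise. We use two standard facts.

- *Chernoff's bound.* If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX\le\nu$, then $\Pr(X\ge2\nu)\le e^{-\nu/3}$.
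- *Ville's inequality.* A non-negative supermartingale that starts at $1$ ever reaches $a$ with probability at most $1/a$.

The set $C_{-\gamma}$ can be found by starting from $N$ and deleting, one at a time, an agent $i$ whose weight on the remaining agents is below $q_i-\gamma$. Fix such a sequence of deletions. For $i\notin C_{-\gamma}$, let $P_i$ be the set deleted before $i$. Then
$$\sum_{j\notin P_i}W_{ij}<q_i-\gamma.\tag{A.1}$$

### Proof of Remark 1

Let $D=12\gamma^{-1}\log n$. Apply Chernoff's bound to $D\sum_jW_{ij}\xi_j$ with $\nu=\gamma D/2$. With probability at least $1-ne^{-\gamma D/6}=1-1/n$, every agent puts weight less than $\gamma$ on exceptional agents. In that event, the ordinary members of $C_\gamma$ meet their thresholds among themselves, so they lie in the realised core. If that core contained an ordinary agent outside $C_{-\gamma}$, the first such agent $i$ to be deleted would have weight less than $q_i$ on it, by (A.1). This is impossible. ∎

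### Proof of Lemma 1

Enlarge $\mathcal S$ by adding every string that lies below one of its members. If $z'\le z$, the exit probability of $z'$ from the enlarged set is at most that of $z$ from the original set. So the hypotheses are preserved, and we may assume that $\mathcal S$ is closed downwards. Also, if $z\in\mathcal S$ has length less than $n$, then $(z,0)\in\mathcal S$. Otherwise we would have $e_{\mathcal S}(z)\ge1/2$.

Prescribe adoption for agents in $C_\gamma$ and refusal for agents outside $C_{-\gamma}$. For $i\in C_\gamma$, put $P_i=C_\gamma$. Now $P_i$ is defined for every agent with a prescription, and $j\in P_i$ implies $P_j\subseteq P_i$. For an action history $h$, let $z^i(h)$ be the string of the same length that marks the members of $P_i$ who have violated their prescriptions.

*Claim. In any equilibrium, if $i$ moves at $h$ and $z^i(h)\in\mathcal S$, then her ordinary type follows her prescription.*

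We use backward induction on $i$. Consider what happens if $i$ adopts. Then $z^i(h,1)=(z^i(h),0)\in\mathcal S$, because either adoption is her prescription or $i\notin P_i$. With probability at least $1-\gamma/4$, all the strings
$$\zeta^s=(z^i(h),0,\xi_{i+1},\dots,\xi_s),\qquad i\le s\le n,$$
belong to $\mathcal S$.

In that event, the realised history $h^s$ through date $s$ satisfies $z^i(h^s)\le\zeta^s$ for all $s\ge i$. To see this, suppose it holds through date $j-1$. The only case to check is that $j\in P_i$ is ordinary. Then $z^j(h^{j-1})\le z^i(h^{j-1})\le\zeta^{j-1}$, so $z^j(h^{j-1})\in\mathcal S$. By the backward induction hypothesis, $j$ follows her prescription.

Let $Z=\sum_jW_{ij}z^i_j(h^n)$. We have $Z\le\gamma/2$ in the event above, and $Z\le1$ always. Hence $\mathbb EZ\le3\gamma/4$.

If $i\in C_\gamma$, her exposure is at least $q_i+\gamma-Z$. Its mean is at least $q_i+\gamma/4$, so she adopts. If $i\notin C_{-\gamma}$, her exposure is less than $q_i-\gamma+Z$ by (A.1). Its mean is less than $q_i-\gamma/4$, so she refuses. This proves the claim.

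With probability at least $1-1/n$, every prefix of $\xi$ lies in $\mathcal S$. In that event, the claim and forward induction show that only exceptional agents violate their prescriptions. ∎

### Proof of Lemma 2

Put $\delta=\varepsilon/p\in(0,1/2]$. For a random variable $Y$ with finitely many values, define
$$Q(Y)=\min\{v:\Pr(Y>v)\le\delta\},\qquad\rho(Y)=\min_v\big\{v+\delta^{-1}\mathbb E(Y-v)^+\big\}.$$
The function being minimised is convex, with right derivative $1-\Pr(Y>v)/\delta$. So its minimum is attained at $Q(Y)$. It follows that
$$Q(Y)\le\rho(Y),\qquad\rho\big(\max\{Y,Q(Y)\}\big)\le\rho(Y).$$
Also, $\rho$ is subadditive because $(a+b)^+\le a^++b^+$. Taking $v=0$ gives $\rho(b_t\xi_t)\le pb_t$.

Set $M_m=V_m=0$. For $t=m-1,\dots,0$, define
$$Y_t=b_{t+1}\xi_{t+1}+M_{t+1},\qquad V_t=Q(Y_t),\qquad M_t=\max\{Y_t,V_t\}.$$
Then $\rho(M_t)\le\rho(Y_t)\le pb_{t+1}+\rho(M_{t+1})$. By induction,
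$$0\le V_t\le p\sum_{u>t}b_u.$$
Define $\ell_t=p\sum_ub_u+\omega\beta-V_t$. These numbers lie in the required interval.

For (i), unrolling the recursion gives $Y_t=\max_{s>t}(X_s-X_t+V_s)$ for $t<m$. If $x\le\ell_t$ and $x+X_s-X_t>\ell_s$, then $X_s-X_t>V_t-V_s$. So $Y_t>V_t$, which has probability at most $\delta$.

For (ii), note that $\ell_s\ge p\sum_{u\le s}b_u+\omega\beta$ and
$$\mathbb Ee^{b_u\xi_u/\beta}\le1+\varepsilon(e-1)b_u/\beta\le e^{pb_u/\beta}.$$
So $\exp\big((X_s-p\sum_{u\le s}b_u)/\beta\big)$ is a supermartingale, and Ville's inequality applies. ∎

### Combining the exposures

The following construction is used for Propositions 1 and 3. Let the effective degree be at least $D$, and set
$$a_{it}=DW_{it}\in[0,1],\qquad\kappa=\frac{\gamma}{12},\qquad R=\Big\lceil\frac{\log_2n}{\kappa}\Big\rceil,\qquad\Delta=\frac{2D}{R}.$$
Suppose that, for each $i$, the dates are partitioned into consecutive, possibly empty, intervals $I_{i1},\dots,I_{iR}$, each with *mass* $\sum_{t\in I_{ir}}a_{it}\le\Delta$. We call these intervals *pieces*.

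Given $z\in\{0,1\}^n$, put $Z_{ir}=\Delta^{-1}\sum_{t\in I_{ir}}a_{it}z_t\in[0,1]$. Define
$$v_{i1}=1,\qquad\pi_{ir}=v_{ir}\mathbf 1\{v_{ir}\le n\},\qquad v_{i,r+1}=v_{ir}+\pi_{ir}(Z_{ir}-\kappa).$$
All the $v_{ir}$ are positive, and $\pi_{ir}$ depends only on coordinates of $z$ before $I_{ir}$. Let
$$b_t=\sum_{(i,r):\,t\in I_{ir}}\pi_{ir}a_{it},\qquad\Pi=\sum_{i,r}\pi_{ir}.$$
Directly from the definitions,
$$\Pi\ge n,\qquad b_t\le\min\{n^2,\Pi\},\qquad\sum_tb_t\le\Delta\Pi.\tag{A.2}$$

**Lemma A.1.** *If $\sum_tb_tz_t\le\kappa\Delta\Pi$, then $\sum_tW_{it}z_t\le\gamma/2$ for every $i$.*

*Proof.* Summing the recursion gives
$$\sum_iv_{i,R+1}=n+\Delta^{-1}\sum_tb_tz_t-\kappa\Pi\le n.$$
A value $v_{ir}$ above $n$ never changes again, so no such value occurs and $\pi_{ir}=v_{ir}$ throughout. For $u\in[0,1]$, we have $1+u-\kappa\ge(1-\kappa)(1+u)\ge2^{u-2\kappa}$. Hence
$$n\ge v_{i,R+1}=\prod_r(1+Z_{ir}-\kappa)\ge2^{\sum_rZ_{ir}-2\kappa R}.$$
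So $\sum_rZ_{ir}\le\log_2n+2\kappa R\le3\kappa R$. Therefore $\sum_tW_{it}z_t\le3\kappa R\Delta/D=\gamma/2$. ∎

### Proof of Proposition 1

**Step 1: parameters and pieces.** Set
$$p=\frac\kappa9,\quad\omega=3\log n,\quad B=\sqrt D,\quad J=\Big\lceil\frac{4\log n}{\log D}\Big\rceil,\quad K=\Big\lceil\frac{(\omega+1)B}{p}\Big\rceil.$$
Then $B^J\ge n^2$ and $J\le5\log n/\log D$. Write $\Lambda=\gamma^{-1}\log n$. With absolute implied constants, $R=O(\Lambda)$, $K=O(\Lambda\sqrt D)$ and $p\Delta=\Omega(\gamma D/\Lambda)$. Since $n\ge D\ge A\Lambda^6$, a large enough $A$ gives
$$B\ge2,\qquad R\le D,\qquad J\le\log n,\qquad\frac1n\le\frac\gamma8,\qquad4JK\le p\Delta.\tag{A.3}$$
For the last inequality, note that $JK/(p\Delta)=O(\Lambda^3/\sqrt D)$. Since $p=\gamma/108$, the bound on the noise gives $p\ge2\varepsilon$ and $J\varepsilon/p\le\gamma/8$.

For $r<R$, end $I_{ir}$ at the first date $t$ with $\sum_{u\le t}a_{iu}\ge rD/R$. End $I_{iR}$ at $n$. Each piece has mass at most $D/R+1\le\Delta$, so the construction above applies.

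**Step 2: forecasts and epochs.** For $s\le t$, let the *forecast* $b_t^s$ be the part of $b_t$ that comes from pieces starting at or before $s$. It is determined by $z_1,\dots,z_{s-1}$, and $b_t^s\le b_t^t=b_t$.

For $j=1,\dots,J$, define
$$\varphi_j(b)=\min\{b,B^j\}\,\mathbf 1\{b>B^{j-1}/2\},\qquad T_j=KB^{j-1}.$$
Each $\varphi_j$ is non-decreasing. Moreover,
$$\sum_j\varphi_j(b)\le4b.\tag{A.4}$$
Indeed, the terms with $B^j<b$ sum to at most $2b$. Any other non-zero term equals $b$ and has $b\le B^j<2Bb$, which holds for at most two values of $j$.

For each $j$, partition the dates into consecutive *$j$-epochs*, the first starting at date $1$. An epoch that starts at $s$ ends at the first date $t$ with $\sum_{u=s}^t\varphi_j(b_u)\ge T_j$, or at $n$ if there is none. Whether an epoch starts at $s$ is determined by $z_1,\dots,z_{s-1}$.

The *horizon* $\bar s$ of this epoch is the first date $t$ with $\sum_{u=s}^t\varphi_j(b_u^s)\ge T_j$, or $n$ if there is none. Since $b_u^s\le b_u$, the epoch ends no later than its horizon.

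The numbers $\varphi_j(b_u^s)$, for $s\le u\le\bar s$, are determined by $z_1,\dots,z_{s-1}$. Each is at most $B^j$, and their sum is at most $T_j+B^j$. Apply Lemma 2 to them and to $\xi_s,\dots,\xi_{\bar s}$, with $\beta=B^j$. Indexing by date, this gives limits
$$\ell_t^{j,s}\le p(T_j+B^j)+\omega B^j\le2pT_j.$$

Let $\mathcal S$ consist of the strings $z$ such that, for every date $t$ up to the length of $z$ and every $j$,
$$\sum_{u=s}^t\varphi_j(b_u^s)z_u\le\ell_t^{j,s},\tag{A.5}$$
where $s$ is the start of the $j$-epoch containing $t$. Condition (A.5) depends only on $z_1,\dots,z_t$, so $\mathcal S$ is well defined.

**Step 3: exit probabilities.** Fix $z\in\mathcal S$ of length $t$, extend it by $\xi_{t+1},\dots,\xi_n$, and fix $j$. If $t\ge1$, Lemma 2(i) shows that (A.5) fails later in the $j$-epoch containing $t$ with probability at most $\varepsilon/p$.

For each $s>t$, condition on the string through date $s-1$. If a $j$-epoch starts at $s$, Lemma 2(ii) shows that (A.5) fails during it with probability at most $e^{-\omega}=n^{-3}$. Summing over $s$ and $j$,
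$$e_{\mathcal S}(z)\le\frac{J\varepsilon}{p}+\frac{J}{n^2}\le\frac\gamma4,\qquad e_{\mathcal S}(\varnothing)\le\frac{J}{n^2}\le\frac1n.$$

**Step 4: complete strings.** Fix $z\in\mathcal S$ of length $n$. We bound $\sum_tb_tz_t$. Dates with $b_t\le1$ contribute at most $n\le\Pi$.

Every other date $t$ has a unique *class* $j\in\{1,\dots,J\}$ with $B^{j-1}<b_t\le B^j$. Let $s$ be the start of the $j$-epoch containing $t$. Then
$$b_tz_t\le\varphi_j(b_t^s)z_t+2(b_t-b_t^s).\tag{A.6}$$
To check this, note that if $b_t^s>B^{j-1}/2$, then $\varphi_j(b_t^s)=b_t^s$. Otherwise $b_t^s<b_t/2$, and the second term alone exceeds $b_t$.

Consider the first terms on the right of (A.6). By (A.5), the class-$j$ dates in one $j$-epoch contribute at most $2pT_j$. There are at most $1+\sum_t\varphi_j(b_t)/T_j$ such epochs. If class $j$ is non-empty, then $B^{j-1}<\Pi$ by (A.2), so $T_j\le K\Pi$. Sum over the non-empty classes and use (A.2) and (A.4). The first terms total at most
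$$2pJK\Pi+8p\Delta\Pi.$$

Now consider the second terms. A piece $I_{ir}$ contributes to $b_t-b_t^s$ only if it starts in $(s,t]$, and it then contributes at most $\pi_{ir}$. So, for a given class $j$, it contributes only at class-$j$ dates in the single $j$-epoch that contains its start. That epoch has at most $K$ such dates, because each has $\varphi_j(b_t)>B^{j-1}$. The second terms therefore total at most $2JK\Pi$.

Combining these bounds and using (A.3),
$$\sum_tb_tz_t\le(1+2pJK+2JK+8p\Delta)\Pi\le(4JK+8p\Delta)\Pi\le9p\Delta\Pi=\kappa\Delta\Pi.$$
By Lemma A.1 and Step 3, $\mathcal S$ is $\gamma$-safe. Lemma 1 completes the proof. ∎

### Proof of Proposition 2

Here we label agents by their positions $0,\dots,n-1$ on the circle. Set
$$w=\frac D4,\quad m=\lfloor\gamma D\rfloor+1,\quad g=\Big\lfloor\frac wm\Big\rfloor,\quad L=\Big\lfloor\frac{\log n}{\log D}\Big\rfloor-1,\quad r=(1-\varepsilon)^g.$$
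The assumptions give $2\le m\le w$ and $m\le2\gamma D$. So $g\ge w/(2m)\ge1/(16\gamma)$. Since $n\ge D^2$, we also have $L\ge\log n/(3\log D)$. Hence $\varepsilon gL\ge4\gamma$, and
$$r^L\le e^{-4\gamma}<1-2\gamma.\tag{A.7}$$

A *block* is a set of $w$ consecutive even positions. The circle has room for $\lfloor2n/D\rfloor\ge2D^L$ disjoint blocks. Fix $1+m+\dots+m^L$ of them. Let $F$ be the event that at least $m$ agents refuse in one of these blocks.

In our order, all even agents move before all odd agents. Fix any equilibrium of the order specified in Step 3. Let $\sigma(h)$ be the probability that $F$ does not occur when play continues from history $h$.

**Step 1: once the even agents have moved and $F$ has occurred, all odd agents refuse with probability one.** Rotate the labels so that the block $\{0,2,\dots,2w-2\}$ contains at least $m$ refusals. List the odd agents as $1,3,\dots,n-1$. The first $w$ are linked to the whole block. Each later one is linked to the $w$ odd agents just before her in the list.

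Suppose some odd agent adopts with positive probability, and take the first such agent in the list. When she adopts, almost surely at least $m>\gamma D$ of her neighbours refuse. Her expected exposure is then below $1-\gamma$, a contradiction.

**Step 2: an even agent who moves at $h$ refuses if $\sigma(h,1)<1-2\gamma$.** Half of her neighbours are odd. By Step 1, her expected exposure after adopting is at most $\frac12+\frac12\sigma(h,1)<1-\gamma$.

**Step 3: the order.** A *schedule of level $0$* lets the agents of one block move consecutively. A *schedule of level $l\ge1$* takes one block, called its root, and splits it into $m$ batches of at least $g$ agents each. It then runs $m$ stages. Stage $b$ consists of a schedule of level $l-1$ on fresh blocks, followed by batch $b$ of the root. A schedule of level $l$ uses $1+m+\dots+m^l$ blocks.

The order consists of a schedule of level $L$, then the remaining even agents, then the odd agents.

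*Claim. Let $h$ be any history at the start of a schedule of level $l$. Suppose that $\sigma(h')\le\alpha$ for every extension $h'$ of $h$ to the end of that schedule, and that $\alpha r^l<1-2\gamma$. Then $\sigma(h)=0$.*

By averaging, $\sigma\le\alpha$ also holds at every extension of $h$ within the schedule. We use induction on $l$. If $l=0$, Step 2 shows that all $w\ge m$ agents in the block refuse, so $F$ occurs.

Let $l\ge1$. We prove the following by downward induction on $b=m,\dots,0$: *every extension of $h$ through the first $b$ stages that has at least $b$ refusals in the root has $\sigma=0$.* For $b=m$, this is the definition of $F$.

Assume it for $b$. Let $h^-$ extend $h$ through $b-1$ stages, with at least $b-1$ refusals in the root. Take any extension $h^+$ of $h^-$ to the end of the next schedule of level $l-1$, so that batch $b$ is about to move. If anyone in the batch refuses, then $\sigma=0$ at the end of stage $b$. The whole batch adopts with probability at most $r$, because this requires that it contain no never-taker. Hence $\sigma(h^+)\le r\alpha$.

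Since $(r\alpha)r^{l-1}<1-2\gamma$, the claim for level $l-1$ gives $\sigma(h^-)=0$. This completes the downward induction, and the case $b=0$ proves the claim.

By (A.7), the claim applies to the initial history with $l=L$ and $\alpha=1$. So $F$ has probability one. It still has probability one after any adoption that occurs with positive probability. Step 2 therefore rules out adoption by even agents on the path, and Step 1 rules it out for odd agents. ∎

### Proof of Corollary 1

The lower bound is Proposition 1. The upper bound is trivial if it is at least $1/2$. Otherwise, apply Proposition 2 with $\varepsilon$ equal to that bound, noting that $D\ge1/\gamma$. Nobody adopts, while $C_\gamma=N$ and some agent is ordinary with probability $1-\varepsilon^n>1/n$. This game also has noise at most any larger $\varepsilon$. ∎

### Proof of Proposition 3

Let $D=A(\gamma^{-1}\log n)^2$, $p=\kappa/9$ and $\omega=3\log n$. For large $A$,
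$$R\le n,\qquad D\ge9R\log n,\qquad\omega\le p\Delta,\qquad1/n\le\gamma/8.$$
The bound on the noise gives $\varepsilon/p\le\gamma/8$.

Generate a uniformly random order by assigning each agent independently and uniformly to one of $R$ rounds, and ordering each round uniformly. For each agent $i$, the mass of a given round has mean $D/R$. By Chernoff's bound, all these masses are at most $\Delta$ with probability at least $1-nRe^{-D/(3R)}\ge1-1/n$. Fix such an order, and use the rounds as every agent's pieces.

At the start of round $r$, all its weights $b_t$ are known. Put $\Pi_r=\sum_i\pi_{ir}$. Each weight is at most $\Pi_r$, and their sum is at most $\Delta\Pi_r$. If $\Pi_r>0$, apply Lemma 2 with $\beta=\Pi_r$. If $\Pi_r=0$, all the weights vanish and no limit is needed.

Let $\mathcal S$ consist of the strings that respect these limits at every date. As in Step 3 of the proof of Proposition 1, every $z\in\mathcal S$ has $e_{\mathcal S}(z)\le\varepsilon/p+Rn^{-3}\le\gamma/4$, and $e_{\mathcal S}(\varnothing)\le1/n$. Every complete string in $\mathcal S$ satisfies
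$$\sum_tb_tz_t\le\sum_r(p\Delta+\omega)\Pi_r\le\kappa\Delta\Pi.$$
Lemmas A.1 and 1 give the result. ∎

### Proof of Proposition 4

**Step 1: a potential.** For a binary string $y$, write $\mu(y)=\sum_i\mu_iy_i$. Put $\tau=(\lambda+\gamma)/2\le1$. For $y\in\{0,1\}^n$, read as a set of refusals, define
$$f(y)=\tfrac12\sum_{i,j}\mu_iW_{ij}y_iy_j-\tfrac12\mu(y)^2-\tau\mu(y).$$
The matrix $W$ is self-adjoint for the inner product weighted by $\mu$. Splitting $y$ into its mean and an orthogonal part shows that the double sum is at most $\mu(y)^2+\lambda\mu(y)$. So
$$f(y)\le-\tfrac\gamma2\mu(y).\tag{A.8}$$
Let $\mathbf e_i$ be the $i$th unit vector. If $y_i=0$, then
$$f(y+\mathbf e_i)-f(y)=\mu_i\big[(Wy)_i-\mu(y)-\tfrac12\mu_i-\tau\big]\ge-2\mu_i.\tag{A.9}$$

**Step 2: an auxiliary problem.** A planner sees $\xi_1,\xi_2,\dots$ in turn. After seeing $\xi_i$, she chooses $y_i\in\{0,1\}$ with $y_i\ge\xi_i$, aiming to maximise $\mathbb Ef(y)$. Her value $U$ equals $f$ on complete strings. With $\varepsilon_i=\Pr(\xi_i=1)$, on strings of length $i-1$ it satisfies
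$$U(y)=\varepsilon_iU(y,1)+(1-\varepsilon_i)\max\{U(y,0),U(y,1)\}.$$
Say that $i$ is *invited at $y$* if $U(y,0)\ge U(y,1)$. For a string $z$, define $y(z)$ recursively: its $i$th coordinate is $0$ exactly when $z_i=0$ and $i$ is invited at the preceding coordinates. This rule is optimal for the planner.

Choosing $y=\xi$ and using (A.9) gives $U(\varnothing)\ge-2\varepsilon$. After $(y,1)$, the planner can copy her optimal continuation from $(y,0)$, so $U(y,1)\ge U(y,0)-2\mu_i$. Thus, along $y(z)$, the value does not fall when $z_i=0$, and it falls by at most $2\mu_i$ when $z_i=1$. Hence $U(y(z))\ge-2\varepsilon-2\mu(z)$. For $z$ of length $t$, (A.8) now gives
$$\mathbb E\,\mu\big(y(z,\xi_{t+1},\dots,\xi_n)\big)\le\frac{4(\varepsilon+\mu(z))}{\gamma}.\tag{A.10}$$

Suppose $z$ has length $i-1$ and $i$ is invited at $y(z)$. Let $Y=y(z,0,\xi_{i+1},\dots,\xi_n)$. The same copying argument gives
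$$\mathbb Ef(Y+\mathbf e_i)\le U(y(z),1)\le U(y(z),0)=\mathbb Ef(Y).$$
By (A.9), (A.10) and $\mu_i\le\gamma/4$,
$$\mathbb E(WY)_i\le\tau+\frac\gamma8+\frac{4(\varepsilon+\mu(z))}{\gamma}.\tag{A.11}$$

**Step 3: equilibrium.** Apply Lemma 2 with $b_i=\mu_i$, $\beta=1$, $p=\gamma^2/64$ and $\omega=0$. Let $\mathcal S$ contain the strings $z$ of each length $t$ that satisfy $\mu(z)\le\ell_t$. Then $\varnothing\in\mathcal S$, and every $z\in\mathcal S$ has
$$\mu(z)\le p,\qquad e_{\mathcal S}(z)\le64\varepsilon/\gamma^2\le\gamma/8.$$
As before, appending a zero to an incomplete string in $\mathcal S$ keeps it in $\mathcal S$. For $z\in\mathcal S$, the right side of (A.11) is at most $\lambda/2+3\gamma/4$.

*Claim. Let $z\in\mathcal S$ have length $i-1$, and let $i$ be invited at $y(z)$. Then her ordinary type adopts at every action history $h$ with $\mathbf 1-h\le y(z)$.*

We use backward induction on $i$. Suppose she adopts. With probability at least $1-\gamma/8$, the string $(z,0,\xi_{i+1},\dots)$ stays in $\mathcal S$. In that event, $\mathbf 1-x\le Y$ by forward induction: a later agent $j$ with $Y_j=0$ is ordinary and invited, so she adopts by the backward induction hypothesis. Agent $i$'s expected exposure is therefore at least
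$$1-\mathbb E(WY)_i-\frac\gamma8\ge1-\frac\lambda2-\frac{7\gamma}8>q_i.$$
This proves the claim.

Starting from $\varnothing$, the same forward induction gives $\mathbf 1-x\le y(\xi)$ except with probability at most $64\varepsilon/\gamma^2$. By (A.10),
$$\mathbb E\,\mu(\mathbf 1-x)\le\frac{4\varepsilon}\gamma+\frac{64\varepsilon}{\gamma^2}\le\frac{68\varepsilon}{\gamma^2}.\qquad∎$$

### Proof of Proposition 5

Choose integers $a\ge2$ and $L\ge1$ such that $a/(2a+2)>1-q$ and $(1-\varepsilon)^L<q$. Put $m=a^2D$, and arrange $1+m+\dots+m^L$ cells in a cycle. Each cell contains a block of $m$ agents, a hub of $m$ agents, and a chain of groups of sizes $aD,(a+1)D,\dots,a^2D$.

Create all links between each of the following pairs of groups:

- a block and its hub;
- a hub and the first group of its chain;
- consecutive groups of a chain;
- the last group of a chain and the next cell's hub.

The network is connected and has minimum degree at least $D$. It has $O(D^{L+1})$ agents, with a constant that depends only on $q$ and $\varepsilon$.

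A hub agent has a share $a/(2a+1)$ of her links to her block, and the same share to the preceding chain. A chain agent has a share at least $a/(2a+2)$ of her links to the preceding group, which is the hub in the case of the first group. All these shares exceed $1-q$.

Let all block agents move first, and let $F$ be the event that some entire block refuses. Given $F$, list the other agents group by group around the cycle, starting from that block's hub. The argument in Step 1 of the proof of Proposition 2 shows that they all refuse. A block agent is linked only to her hub, so she refuses at $h$ whenever $\sigma(h,1)<q$.

Step 3 of that proof now applies with $w=m$, $g=1$, $r=1-\varepsilon$, and $q$ in place of $1-2\gamma$. Since $r^L<q$, with probability one nobody adopts. ∎
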